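# The exact price of the target chain rule in partial information decomposition: Sharp trade-offs and a classification of compatible properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Information Decomposition (PID) splits the information that several sources carry about a target into redundant, unique and synergistic parts. Liardi et al. and Matthias et al. recently proved that no redundancy measure satisfies both the Williams–Beer axioms and the target chain rule. We determine the exact size of this conflict for finite-valued variables.

Consider measures that obey the chain rule and all the Williams–Beer axioms except the monotonicity inequality. Fix $n\ge2$ and $a,b\ge0$, and let $I$ denote the joint mutual information. Such a measure can stay at most $aI$ below and at most $bI$ above some Williams–Beer measure, on all systems of $n$ sources, if and only if $a+(n-1)b\ge n-1$. The least two-sided error is therefore $(1-1/n)I$. The optimum is attained by mixtures of two continuous measures, one of them non-negative, which we construct for any number of sources.

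We also determine which of the twenty properties catalogued by Liardi et al. can accompany the chain rule. For self-redundant, weakly symmetric and relabelling-invariant measures defined for any number of sources, there are exactly six maximal compatible sets. The largest contain 12 properties, whereas the relations collected by Liardi et al. allowed 17.

## 1 Introduction

Much of the usefulness of Shannon's theory [1] comes from the chain rule. To find how much an observation says about the colour and shape of an object, we may first ask about colour, then ask about shape given colour, and add the answers. Asking in the opposite order gives the same total.

Partial Information Decomposition (PID), introduced by Williams and Beer [2], asks a finer question: how much of the information about a target is provided redundantly by several sources? Bertschinger et al. [3] proposed that this redundancy should also accumulate over the components of the target. This requirement is now called the Target Chain rule **(TC)**.

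In their review of the field, Liardi et al. [4, Theorem 2] proved that **(TC)** contradicts the three axioms of Williams and Beer. Matthias et al. [5] independently obtained the contradiction under weaker hypotheses. Both proofs use one system of two bits, and they leave two questions open. First, how large is the conflict? If a measure with **(TC)** could always stay within one per cent of a Williams–Beer measure, the theorem would matter little in practice. Second, what else does **(TC)** exclude? The automated analysis in [4] finds a single maximal set of 17 properties containing **(TC)** that contradicts none of the relations collected there, but gives no measure realising it.

### 1.1 Main contributions

We answer both questions for finite-valued variables. Sec. 2 recalls the setting, Sec. 3 presents the results, and Sec. 4 discusses them. Formal statements and proofs are in the appendices. Our contributions are the following.

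- We find, for every $n\ge2$, the exact trade-off between underestimation and overestimation that **(TC)** forces when only the monotonicity inequality is given up (Theorem 1). The theorem of [4] is the statement that both errors cannot be zero.
- We construct measures attaining every point of this trade-off (Propositions 1–3).
- We find the sharp constants in three related problems: adding one source at a time when the number of sources is unbounded, giving up the equality case of monotonicity as well, and approximating the chain rule instead of the axioms (Theorem 2, Propositions 4 and 5).
- We list all maximal sets of the properties in [4] that are compatible with **(TC)**, assuming self-redundancy, weak symmetry and relabelling invariance for any number of sources (Theorem 3 and Table 1).

## 2 A guide to the chain rule in PID

### 2.1 Redundancy measures and their axioms

All random variables take finitely many values, and logarithms are in base 2. A *system* consists of sources $\mathbf X=(X_1,\dots,X_n)$ and a target $Y$. Juxtaposition denotes a joint variable, and $I(\mathbf X;Y)$ is the joint mutual information.

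A *redundancy measure* $R$ assigns a real number $R(\mathbf X;Y)$ to the joint distribution of every system, for every $n\ge1$. Any functional of a distribution is conditioned on a variable $V$ by evaluating it under $P(\cdot\mid V=v)$ and averaging over $v$. The central properties are:

- **(SR)** Self-redundancy: $R(X_1;Y)=I(X_1;Y)$.
- **(S₀)** Weak Symmetry: $R$ does not depend on the order of the sources.
- **(SE)** Subset Equality: $R(\mathbf X,X_{n+1};Y)=R(\mathbf X;Y)$ if some $X_j$ with $j\le n$ is a function of $X_{n+1}$.
- **(M₀)** Weak Monotonicity: **(SE)** holds, and $R(\mathbf X,X_{n+1};Y)\le R(\mathbf X;Y)$ always.
- **(TC)** Target Chain rule, required in both orders as in [4]:
$$R(\mathbf X;YZ)=R(\mathbf X;Y)+R(\mathbf X;Z\mid Y)=R(\mathbf X;Z)+R(\mathbf X;Y\mid Z).\tag{1}$$

A *Williams–Beer measure* satisfies **(SR)**, **(S₀)** and **(M₀)**. A *chain measure* satisfies **(SR)**, **(S₀)**, **(SE)** and **(TC)**. A chain measure thus surrenders only the inequality in **(M₀)**.

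Two Williams–Beer measures are of particular use. The first is the minimum mutual information $I^{\rm MMI}_\cap(\mathbf X;Y)=\min_i I(X_i;Y)$ [3, 6]. The second is the common-variable redundancy $I^\wedge_\cap(\mathbf X;Y)=\max_Q I(Q;Y)$, where $Q$ ranges over the variables that are a function of each source [7]. Every Williams–Beer measure $W$ satisfies
$$0\le I^\wedge_\cap\le W\le I^{\rm MMI}_\cap .\tag{2}$$
For the upper bound, delete all sources but one. For the lower bound, add $Q$ as a source and delete the others by **(SE)**.

### 2.2 A brief history of the chain rule

The rule was proposed in [3] under the name *left chain rule*. The pointwise measures of Finn and Lizier [8] and of Makkeh et al. [9] satisfy it. They are the only two of the nineteen measures in [4] that do, and both can be negative.

Finn and Lizier also showed that **(TC)**, the identity property and non-negativity of the PID atoms are incompatible. Matthias et al. [5] removed the identity property from this result. They further showed that **(TC)** already conflicts with two boundary conditions: redundancy vanishes when a source is independent of the target (NR), and equals $H(Y)$ when each source determines the target (FR). More recently, Gutknecht [10] introduced a chain rule for sources and proved that it excludes non-negative atoms for three or more sources.

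These results are qualitative. Our lower bounds reuse a device from [4, 5, 8], namely the expansion of one target in two orders.

## 3 Results

### 3.1 The exact distance between the chain rule and the Williams–Beer axioms

Fix $n\ge2$ and tolerances $a,b\ge0$. We ask for a chain measure $R$ and a Williams–Beer measure $W$ such that
$$-a\,I(\mathbf X;Y)\le R(\mathbf X;Y)-W(\mathbf X;Y)\le b\,I(\mathbf X;Y)\tag{3}$$
on every system of $n$ sources. Our main result (Theorem 1) is that such a pair exists if and only if
$$a+(n-1)\,b\ \ge\ n-1.\tag{4}$$

The least two-sided error is therefore the fraction $1-1/n$ of the joint mutual information. This is one half for two sources, and it approaches all the information being decomposed as $n$ grows. The two directions of error have different prices. A measure that never falls below $W$ needs $b\ge1$, whatever the number of sources. A measure that never exceeds $W$ needs $a\ge n-1$.

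One can instead relax the monotonicity inequality itself, asking that
$$R(X_1,\dots,X_{k+1};Y)\le R(X_1,\dots,X_k;Y)+\gamma\,I(X_1\cdots X_{k+1};Y).\tag{5}$$
The least $\gamma\ge 0$ for which a chain measure satisfies (5) for all $k$ is exactly $1$ (Theorem 2).

In the other direction, a Williams–Beer measure that ignores the order of the target components must sometimes miss the chain rule by half of $I^{\rm MMI}_\cap(\mathbf X;YZ)$. The average of $I^\wedge_\cap$ and $I^{\rm MMI}_\cap$ never misses it by more (Proposition 5).

### 3.2 Two measures built from disclosures

The optimal measures come from the two ends of (2). A *disclosure* of $\mathbf X$ is a finite sequence $U=(U_1,\dots,U_m)$ of variables, jointly distributed with $\mathbf X$, such that $\mathbf X$ is a function of $U$. Its *score* under a Williams–Beer measure $W$ is
$$S_W(U)=\sum_{t=1}^m W(\mathbf X;U_t\mid U_{<t}),\qquad U_{<t}=(U_1,\dots,U_{t-1}).$$
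Optimising over all disclosures gives two functions of the distribution of $\mathbf X$:
$$F^\downarrow(\mathbf X)=\inf_U S_{I^{\rm MMI}_\cap}(U),\qquad F^\uparrow(\mathbf X)=\sup_U S_{I^\wedge_\cap}(U).$$
We define
$$R^\downarrow(\mathbf X;Y)=F^\downarrow(\mathbf X)-F^\downarrow(\mathbf X\mid Y),\qquad R^\uparrow(\mathbf X;Y)=F^\uparrow(\mathbf X)-F^\uparrow(\mathbf X\mid Y).\tag{6}$$
Both are chain measures, and they satisfy
$$\sum_{i=1}^n I(X_i;Y)-(n-1)I(\mathbf X;Y)\le R^\downarrow(\mathbf X;Y)\le I^{\rm MMI}_\cap(\mathbf X;Y),\tag{7}$$
$$I^\wedge_\cap(\mathbf X;Y)\le R^\uparrow(\mathbf X;Y)\le I(\mathbf X;Y).\tag{8}$$
They are also continuous, and differentiable at distributions of full support, although $I^\wedge_\cap$ is discontinuous and $I^{\rm MMI}_\cap$ is not differentiable.

The construction has precedents. The measures of [8, 9] also obtain **(TC)** from a prior-minus-posterior form such as (6). Ma and Ishwar [11] obtain concavity properties by optimising over arbitrarily many rounds of messages in interactive source coding. The way in which two opposite curvature bounds give smoothness is familiar from Lasry–Lions regularisation [12].

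### 3.3 A complete classification of the properties compatible with the chain rule

Now assume **(SR)**, **(S₀)** and invariance under relabelling **(EI)**, which all nineteen measures in [4] satisfy. The other properties are defined in Appendix A. A set of them is compatible with **(TC)** exactly when it is contained in a row of Table 1 (Theorem 3).

| | Measure | SE | GP, TM | LB | IID | ID, TE | S₁ | (∗) | AD | DI | Total |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | coinformation $I(X_1;\dots;X_n;Y)$ | ✓ | ✗ | ✗ | ✓ | ✓ | ✓ | ✗ | ✓ | ✓ | 12 |
| 2 | $\sum_i I(X_i;Y)-(n-1)H(Y)$ | ✗ | ✗ | ✗ | ✓ | ✓ | ✗ | ✓ | ✓ | ✓ | 11 |
| 3 | $I(X_1;Y)$ if $n=1$, otherwise $0$ | ✗ | ✓ | ✗ | ✓ | ✗ | ✓ | ✓ | ✓ | ✓ | 12 |
| 4 | $\frac1n\sum_i I(X_i;Y)$ | ✗ | ✓ | ✓ | ✗ | ✗ | ✗ | ✓ | ✓ | ✓ | 11 |
| 5 | $\min_i H(X_i)-\sum_y p(y)\min_i H(X_i\mid y)$ | ✓ | ✓ | ✓ | ✗ | ✗ | ✗ | ✓ | ✗ | ✗ | 10 |
| 6 | $R^\uparrow$ | ✓ | ✓ | ✓ | ✗ | ✗ | ✗ | ✗ | ✗ | ✓ | 10 |

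**Table 1. The six maximal sets, each with a measure realising it.** Every row also contains **(SR)**, **(S₀)**, **(EI)**, **(TC)** and **(CO)**, which are counted in the total. No row contains **(M₀)**, **(M₁)**, **(LP₀)**, **(LP₁)** or **(BP)**.

The set of 17 properties found in [4] is therefore not realisable. This confirms, for sets containing **(TC)**, the suggestion made there that further incompatibilities remained to be found.

## 4 Discussion

### 4.1 Practical guidance

By Theorem 1, one cannot expect a chain measure to approximate a Williams–Beer measure on arbitrary data. The choice that remains is the direction of the error. The measure $R^\downarrow$ never reports more redundancy than a single source provides, but it can be strongly negative. The measure $R^\uparrow$ always lies between zero and the joint mutual information, but it can exceed the information in a single source.

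If **(SE)** is required, Table 1 leaves only rows 1, 5 and 6. Independent Identity and Additivity are then available only if negative redundancy is accepted.

### 4.2 Limitations and future work

Our results concern finite alphabets and worst cases. We give no efficient algorithm for $R^\downarrow$ or $R^\uparrow$. Non-negativity of $R^\uparrow$ concerns redundancy only: some of its PID atoms are necessarily negative. Finally, Theorem 1 is sharp for each $n$, but Theorem 2 is sharp only when the number of sources is unbounded. For at most $n$ sources we show only that the best $\gamma$ in (5) lies between $(n-2)/(n-1)$ and $1$.

## 5 Conclusion

The incompatibility between the Williams–Beer axioms and the target chain rule is one point of an exact trade-off, given by (4) and attained by mixing two measures built from disclosures. Together with Table 1, this describes how far a chain measure must depart from those axioms and which standard properties a relabelling-invariant one can keep.

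## Appendix A. PID properties

We use the following properties from [4], in addition to those of Sec. 2.1.

- **(EI)** $R$ is unchanged by a bijective relabelling of the values of any source or of the target.
- **(GP)** $R\ge0$.
- **(TM)** $R(\mathbf X;YZ)\ge R(\mathbf X;Y)$.
- **(LB)** $R\ge I^\wedge_\cap$.
- **(ID)** $R(X_1,X_2;X_1X_2)=I(X_1;X_2)$. Independent Identity **(IID)** asks this only for independent sources.
- **(TE)** $R(\mathbf X,Y;Y)=R(\mathbf X;Y)$.
- **(M₁)** Both **(M₀)** and **(TE)** hold.
- **(S₁)** $R$ is symmetric in all $n+1$ arguments.
- **(∗)** $R$ depends only on the distributions of the pairs $(X_i,Y)$.
- **(AD)** Additivity [13]: $R(X_1X_1',\dots,X_nX_n';YY')=R(\mathbf X;Y)+R(\mathbf X';Y')$ for independent systems.
- **(CO)** For fixed alphabets, $R$ is continuous in the joint distribution.
- **(DI)** For fixed alphabets, $R$ is differentiable at every distribution of full support. The boundary is excluded because mutual information itself can fail to be differentiable there.
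- **(LP₀)**, **(LP₁)** All atoms are non-negative, for two sources and for three or more sources respectively. The atoms $I_\partial$ are defined on antichains of non-empty sets of sources by $R(\alpha;Y)=\sum_{\beta\preceq\alpha}I_\partial(\beta;Y)$. Here $\beta\preceq\alpha$ means that every member of $\alpha$ contains a member of $\beta$. These two count as one property in the total of twenty.
- **(BP)** A source has no unique information exactly when it is Blackwell inferior to the others. We use only one consequence: $R(X_1,X_2;Y)=I(X_2;Y)$ if $p(x_2\mid y)=\sum_{x_1}k(x_2\mid x_1)p(x_1\mid y)$ for some channel $k$.

**Lemma 1.** *A measure with **(SR)**, **(S₀)** and **(SE)** satisfies:*

*(a) $R(\mathbf X;Y)=0$ if some source is constant;*

*(b) $R(\mathbf X;Y)=H(Y)$ if every source is a relabelling of $Y$.*

*Proof.* In each case one source is a function of every other source. Delete the others and apply **(SR)**. ∎

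## Appendix B. Properties of the two measures

In this appendix, $(F,W)$ denotes either $(F^\downarrow,I^{\rm MMI}_\cap)$ or $(F^\uparrow,I^\wedge_\cap)$. By (2) and the chain rule for mutual information, every score lies in $[0,H(X_1)]$. Hence so does $F(\mathbf X)$.

**Proposition 1.** *$R^\downarrow$ and $R^\uparrow$ are chain measures and satisfy **(EI)**.*

*Proof.* **(S₀)** and **(EI)** are inherited from $W$. For one source, every score equals $I(X_1;U)=H(X_1)$, which gives **(SR)**. For **(TC)**, write
$$F(\mathbf X)-F(\mathbf X\mid YZ)=\big[F(\mathbf X)-F(\mathbf X\mid Y)\big]+\big[F(\mathbf X\mid Y)-F(\mathbf X\mid YZ)\big],$$
and likewise with $Y$ and $Z$ exchanged.

For **(SE)**, let $\mathbf X'=(\mathbf X,X_{n+1})$, where some $X_j$ with $j\le n$ is a function of $X_{n+1}$. This relation survives conditioning. So $W$ takes the same value for $\mathbf X'$ as for $\mathbf X$ under every conditional distribution. In particular, a disclosure of $\mathbf X'$ is a disclosure of $\mathbf X$ with the same score.

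Conversely, take a disclosure $U$ of $\mathbf X$, and couple it with $X_{n+1}$ so that the two are independent given $\mathbf X$. Append $X_{n+1}$ as a final step. That step scores zero, because $X_1$ is constant given $U$. We obtain a disclosure of $\mathbf X'$ with the same score.

Thus $F(\mathbf X')=F(\mathbf X)$. The same holds given each value of $Y$, which proves **(SE)**. ∎

**Proposition 2.** *The bounds (7) and (8) hold for every system.*

*Proof.* **Disclosing the target first.** For each value $y$, choose a disclosure of the distribution $P_{\mathbf X\mid y}$ whose score is within $\varepsilon$ of the optimum. Pad these disclosures to a common length with constant steps, which score zero. Now disclose $Y$ and continue with the disclosure chosen for its value. This is a disclosure of $\mathbf X$ with score within $\varepsilon$ of $W(\mathbf X;Y)+F(\mathbf X\mid Y)$. Letting $\varepsilon\to0$ gives
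$$F^\downarrow(\mathbf X)\le I^{\rm MMI}_\cap(\mathbf X;Y)+F^\downarrow(\mathbf X\mid Y),\qquad F^\uparrow(\mathbf X)\ge I^\wedge_\cap(\mathbf X;Y)+F^\uparrow(\mathbf X\mid Y).$$
These are the upper bound in (7) and the lower bound in (8).

**Reusing a disclosure after the target is known.** Let $U$ be any disclosure of $\mathbf X$, coupled so that $U$ and $Y$ are independent given $\mathbf X$. Since $\mathbf X$ is a function of $U$,
$$I(Y;U)=I(\mathbf X;Y),\qquad I(Y;U\mid X_j)=I(\mathbf X;Y)-I(X_j;Y).\tag{9}$$
Given $Y=y$, the sequence $U$ is a disclosure of $P_{\mathbf X\mid y}$. The average of its scores over $y$ is $\sum_t W(\mathbf X;U_t\mid Y,U_{<t})$. This average is at least $F^\downarrow(\mathbf X\mid Y)$ when $W=I^{\rm MMI}_\cap$, and at most $F^\uparrow(\mathbf X\mid Y)$ when $W=I^\wedge_\cap$.

Fix $t$ and a value $h$ of $U_{<t}$. For any variable $V$, expanding $I(VY;U_t\mid h)$ in two ways gives
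$$I(V;U_t\mid Y,h)=I(V;U_t\mid h)+I(Y;U_t\mid V,h)-I(Y;U_t\mid h).\tag{10}$$

*The lower bound in (7).* Let $i$ minimise $I(X_i;U_t\mid h)$. By (10) with $V=X_i$,
$$\begin{aligned}
I^{\rm MMI}_\cap(\mathbf X;U_t\mid Y,h)&\le I(X_i;U_t\mid Y,h)\\
&\le I^{\rm MMI}_\cap(\mathbf X;U_t\mid h)+\sum_{j=1}^n I(Y;U_t\mid X_j,h)-I(Y;U_t\mid h).
\end{aligned}$$
In the second line we added the non-negative terms with $j\ne i$, so the bound no longer depends on the minimiser. Average over $h$, sum over $t$ and apply (9):
$$\begin{aligned}
F^\downarrow(\mathbf X\mid Y)&\le S_{I^{\rm MMI}_\cap}(U)+\sum_j I(Y;U\mid X_j)-I(Y;U)\\
&=S_{I^{\rm MMI}_\cap}(U)+(n-1)I(\mathbf X;Y)-\sum_j I(X_j;Y).
\end{aligned}$$
Taking the infimum over $U$ proves the bound.

*The upper bound in (8).* Let $Q$ attain $I^\wedge_\cap(\mathbf X;U_t\mid h)$. It remains a function of each source after further conditioning on $Y$. By (10) with $V=Q$,
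$$I^\wedge_\cap(\mathbf X;U_t\mid Y,h)\ge I(Q;U_t\mid Y,h)\ge I^\wedge_\cap(\mathbf X;U_t\mid h)-I(Y;U_t\mid h).$$
Averaging, summing and applying (9) gives $F^\uparrow(\mathbf X\mid Y)\ge S_{I^\wedge_\cap}(U)-I(\mathbf X;Y)$. Take the supremum over $U$. ∎

**Proposition 3.** *$R^\downarrow$ and $R^\uparrow$ satisfy **(CO)** and **(DI)**.*

*Proof.* Regard $F$ and the joint entropy $H$ as functions on the simplex of distributions of $\mathbf X$. By Proposition 2,
$$-(n-1)I(\mathbf X;Y)\le F(\mathbf X)-F(\mathbf X\mid Y)\le I(\mathbf X;Y).$$
Taking $Y$ to be the label of the component in an arbitrary finite mixture shows that $F+(n-1)H$ and $H-F$ are concave.

A bounded concave function $G$ on a simplex is lower semicontinuous (cf. [14]). Indeed, if $P_k\to P$, we can write $P_k=\lambda_kP+(1-\lambda_k)P_k'$ with distributions $P_k'$ and $\lambda_k\to1$, so $\liminf G(P_k)\ge G(P)$. Applying this to both concave functions shows that $F$ is continuous.

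Let $P$ be an interior point, and let $v$ and $w$ be supergradients at $P$ of $F+(n-1)H$ and $H-F$. Then $v+w$ is a supergradient of the differentiable function $nH$, so $v+w=n\nabla H$ on the tangent space. For a small displacement $\delta$, the increments of $F$ and $H$ satisfy
$$\Delta H-w\cdot\delta\le\Delta F\le v\cdot\delta-(n-1)\Delta H.$$
Both ends equal $(\nabla H-w)\cdot\delta+o(\|\delta\|)$. Hence $F$ is differentiable at $P$.

Finally, each measure has the form $F(P_{\mathbf X})-\sum_y p(y)F(P_{\mathbf X\mid y})$. This is differentiable at distributions of full support. It is continuous everywhere, because boundedness of $F$ controls the terms with $p(y)\to0$. ∎

**Remark 1.** For $n=2$, $R^\downarrow$ is the coinformation. The disclosure $(X_1,X_2)$ gives $F^\downarrow\le I(X_1;X_2)$, and (7) with $Y=X_1X_2$ gives the reverse inequality.

## Appendix C. Sharp trade-offs

### C.1 The main theorem

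Let $n\ge2$ and let $E_1,\dots,E_n$ be independent fair bits. Define the *leave-one-out system* by
$$X_i=(E_j)_{j\ne i},\qquad Z=E_1\oplus\dots\oplus E_n,\qquad T=E_1\cdots E_n,$$
where $T$ is formed by appending one bit at a time. For $n=2$ this is the example used in [4, 5, 8].

**Lemma 2.** *If $R$ satisfies **(TC)** and conclusions (a) and (b) of Lemma 1, then on the leave-one-out system*
$$\sum_{j=1}^{n-1}R(\mathbf X;E_j\mid E_{<j})-R(\mathbf X;Z)=n-1.\tag{11}$$

*Proof.* Expand $R(\mathbf X;TZ)$ in both orders, and expand $R(\mathbf X;T)$ one bit at a time:
$$\sum_{j=1}^{n}R(\mathbf X;E_j\mid E_{<j})+R(\mathbf X;Z\mid T)=R(\mathbf X;Z)+R(\mathbf X;T\mid Z).\tag{12}$$
The source $X_n$ is constant given $E_{<n}$, and also given $T$. By (a), the term $j=n$ and the term $R(\mathbf X;Z\mid T)$ vanish. Given $Z$, each source determines its missing bit and is therefore a relabelling of $T$. By (b), $R(\mathbf X;T\mid Z)=H(T\mid Z)=n-1$. ∎

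**Theorem 1.** *Let $n\ge2$ and $a,b\ge0$. The following are equivalent.*

1. *Some chain measure $R$ and some Williams–Beer measure $W$ satisfy (3) on all systems of $n$ sources.*
2. *Some chain measure $R$ satisfies, on all systems of $n$ sources,*
$$-a\,I(\mathbf X;Y)\le R(\mathbf X;Y)\le\min_i I(X_i;Y)+b\,I(\mathbf X;Y).$$
3. *$a+(n-1)b\ge n-1$.*

*When they hold, $R$ can be chosen to satisfy **(EI)**, **(CO)** and **(DI)**, with (3) valid on all systems of at most $n$ sources.*

*Proof.* (1 ⇒ 2) This follows from (2).

(2 ⇒ 3) Consider the leave-one-out system. Given any value of $E_{<j}$, the target $E_j$ is a fair bit that is determined by $\mathbf X$ and independent of $X_j$. Hence $R(\mathbf X;E_j\mid E_{<j})\le b$. Also $I(\mathbf X;Z)=1$, so $R(\mathbf X;Z)\ge-a$. Lemmas 1 and 2 give $n-1\le(n-1)b+a$.

(3 ⇒ 1) Put $\theta=\min(b,1)$, so that $\theta\le b$ and $(1-\theta)(n-1)\le a$. Define
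$$R_\theta=\theta R^\uparrow+(1-\theta)R^\downarrow,\qquad W_\theta=\theta I^\wedge_\cap+(1-\theta)I^{\rm MMI}_\cap .\tag{13}$$
The properties in question are preserved by convex combinations. So $W_\theta$ is a Williams–Beer measure, and $R_\theta$ is a chain measure with **(EI)**, **(CO)** and **(DI)** by Propositions 1 and 3. Write $I=I(\mathbf X;Y)$. For at most $n$ sources, (7) and (8) give
$$0\le R^\uparrow-I^\wedge_\cap\le I,\qquad-(n-1)I\le R^\downarrow-I^{\rm MMI}_\cap\le0.$$
Therefore $-(1-\theta)(n-1)I\le R_\theta-W_\theta\le\theta I$, which implies (3). ∎

**Remark 2.** The lower bound uses neither **(EI)** nor any regularity. It also quantifies Proposition 3 of [5]. Conditions (a) and (b) are special cases of NR and FR, stated for $n$ sources, and NR would make all $n$ terms on the left of (11) vanish. Under **(TC)**, (a) and (b), condition NR must therefore fail by at least $1-1/n$ bits on some system of $n$ sources whose target is a single fair bit.

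### C.2 Related trade-offs

**Theorem 2.** *Let $\gamma\ge0$ and $n\ge2$. If a chain measure satisfies (5) whenever $k+1\le n$, then $\gamma\ge(n-2)/(n-1)$. A chain measure satisfying (5) for all $k$ exists if and only if $\gamma\ge1$.*

*Proof.* Put $m=n-1$, choose a prime $q>m$, and let $\ell=\log q$. Let $T=(A,B)$ be uniform on $\mathbb F_q^2$, and set $L_i=A+iB$ for $0\le i\le m$. Any two of the $L_i$ are independent and uniform, and together they determine $T$.

Write $\mathbf L_k=(L_1,\dots,L_k)$ and $f_k=R(\mathbf L_k;T)$. By **(SR)**, $f_1=\ell$. Expanding the target $TL_i$ in both orders and using Lemma 1 gives
$$R(\mathbf L_k;L_i)=f_k-R(\mathbf L_k;T\mid L_i)=\begin{cases}f_k&\text{if }1\le i\le k,\\ f_k-\ell&\text{otherwise.}\end{cases}$$

For $1\le k<m$, apply (5) to $\mathbf L_k$, with $L_{k+1}$ as both the new source and the target. This gives $f_{k+1}\le f_k-(1-\gamma)\ell$. Consequently
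$$f_m-\ell\le-(m-1)(1-\gamma)\ell .$$
Next apply (5) to $\mathbf L_m$, with a constant as the new source and $L_0$ as the target. By Lemma 1(a), $0\le f_m-\ell+\gamma\ell$. Together these give $(m-1)(1-\gamma)\le\gamma$, that is, $\gamma\ge(m-1)/m$.

If (5) holds for all $k$, letting $n\to\infty$ gives $\gamma\ge1$. Conversely, $R^\uparrow$ satisfies (5) with $\gamma=1$ by (8). ∎

The next result shows that giving up **(SE)** as well exactly halves the least two-sided error.

**Proposition 4.** *Let $n\ge2$ and $a,b\ge0$. Some measure $R$ with **(SR)**, **(S₀)** and **(TC)** and some Williams–Beer measure $W$ satisfy (3) on all systems of $n$ sources if and only if $a+b\ge1-1/n$.*

*Proof.* By (2) and Lemma 1, $W$ vanishes on every term of (12) except the last, where it equals $n-1$. By (3), the left side of (12) is at most $nb$, and the right side is at least $-a+(n-1)(1-a)$. Thus $n(a+b)\ge n-1$.

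Conversely, take $W=I^{\rm MMI}_\cap$. For two or more sources, let $R$ be the average of the $I(X_i;Y)$ minus $aI(\mathbf X;Y)$, and for one source let it be the mutual information. This satisfies **(SR)**, **(S₀)** and **(TC)**. The average of $n$ numbers in $[0,I]$ exceeds their minimum by at most $(1-1/n)I$, so (3) holds. ∎

**Proposition 5.** *Let $a,b\ge0$, and write*
$$D_W=W(\mathbf X;YZ)-W(\mathbf X;Y)-W(\mathbf X;Z\mid Y),\qquad M=I^{\rm MMI}_\cap(\mathbf X;YZ).$$
*Some Williams–Beer measure satisfies $W(\mathbf X;YZ)=W(\mathbf X;ZY)$ and $-aM\le D_W\le bM$ on all systems if and only if $a+b\ge1$.*

*Proof.* Necessity is the computation in [4]. Take independent fair bits $A,B$ as sources and $(A,A\oplus B)$ as the target, so that $M=1$. Let $w$ be the value of $W$ on this system. By (2) and Lemma 1, the two expansions of the target sum to $0$ and to $1$. Hence $1-a\le w\le b$.

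For sufficiency, let $W$ be any Williams–Beer measure. By (2), both $W(\mathbf X;YZ)$ and $W(\mathbf X;Y)+W(\mathbf X;Z\mid Y)$ lie in $[0,M]$. So $|D_W|\le M$, and $D_W\ge0$ for $W=I^{\rm MMI}_\cap$.

For $W=I^\wedge_\cap$ we have $D_W\le0$. Indeed, an optimal $Q$ for the target $YZ$ satisfies $I(Q;YZ)=I(Q;Y)+I(Q;Z\mid Y)$, and it remains a function of each source given $Y$.

The measure $W_\theta$ of (13) therefore has $-\theta M\le D_{W_\theta}\le(1-\theta)M$. Take $\theta=\min(a,1)$. ∎

## Appendix D. Properties compatible with the chain rule

**Lemma 3.** *No measure satisfies **(SR)**, **(S₀)**, **(SE)**, **(∗)** and **(DI)** on all systems of at most three sources.*

*Proof.* Let $Y$ be a fair bit, and obtain $X_1,\dots,X_k$ by flipping $Y$ independently with probabilities $p_1,\dots,p_k\in(0,1)$. These distributions have full support. So $\phi_k(p_1,\dots,p_k)=R(X_1,\dots,X_k;Y)$ is differentiable, and it is symmetric by **(S₀)**.

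By **(∗)**, two sources with the same flip probability may be replaced by two identical copies of one of them. Then **(SE)** gives
$$\phi_2(p,p)=\phi_1(p),\qquad\phi_3(p,p,r)=\phi_2(p,r).$$
Thus $\phi_k(p,\dots,p)=\phi_1(p)$ for $k=2,3$. By symmetry, every partial derivative of $\phi_k$ on the diagonal equals $\phi_1'(p)/k$. Differentiating the second identity in $r$ at $r=p$ gives $\phi_1'(p)/3=\phi_1'(p)/2$. But $\phi_1'(p)=\log\frac{p}{1-p}$ by **(SR)**, and this is non-zero for $p\ne1/2$. ∎

**Theorem 3.** *A set of the properties in Sec. 2.1 and Appendix A is satisfied by some measure with **(SR)**, **(S₀)**, **(EI)** and **(TC)**, defined for any number of sources, if and only if it is contained in a row of Table 1.*

*Proof.* **Step 1: four numbers.** Let $R$ be such a measure. Let $A,B$ be independent fair bits, let $Z=A\oplus B$, and let $o$ denote a constant. Define
$$f=R(A,B;AB),\qquad d=R(A,A;A),\qquad u=R(A,o;A),\qquad g=R(o,o;A).$$
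Applying **(TC)** and **(EI)** to a pair of constant targets gives $R(\mathbf X;o)=0$. Since $ZA$ is a relabelling of $AB$, expanding these two targets gives
$$R(A,B;A)=f-u,\qquad R(A,B;Z)=f-d.\tag{14}$$
If $C$ is a fair bit independent of $V=X_1X_2$, then
$$R(X_1,X_2;C)=g.\tag{15}$$
To see this, expand the target $VC$ in both orders. The terms $R(X_1,X_2;V\mid C)$ and $R(X_1,X_2;V)$ are equal, and $R(X_1,X_2;C\mid V)=g$.

**Step 2: properties that never hold.** We claim that each of **(M₀)**, **(M₁)**, **(LP₀)**, **(LP₁)** and **(BP)** forces
$$d=1,\qquad u=R(A,B;A)=R(A,B;Z)=0,$$
which contradicts (14).

For **(M₀)** and **(M₁)**, use (2) and Lemma 1. For **(BP)**, note that in all four systems the second source is Blackwell inferior to the first. For **(LP₀)** and **(LP₁)**, the four values follow from the bounds of [5, Lemma 1]:
$$\max\{0,\ I(X_1;Y)+I(X_2;Y)-I(X_1X_2;Y)\}\le R(X_1,X_2;Y)\le\min_{i=1,2} I(X_i;Y).$$
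These hold for the following reason, after adding a constant third source in the case of **(LP₁)**. The atoms making up $R(X_1,X_2;Y)$ are those common to $I(X_1;Y)$ and $I(X_2;Y)$, and every atom of either belongs to $I(X_1X_2;Y)$.

**Step 3: constraints from the other properties.**

- **(GP)** gives $f\ge d\ge0$ by (14). Both **(TM)** and **(LB)** imply **(GP)**, the former by comparison with a constant target. **(LB)** also gives $d\ge1$.
- **(SE)** gives $d=1$ and $u=g=0$ by Lemma 1.
- **(IID)** gives $f=0$. **(ID)** gives $f=0$ and $d=1$.
- **(TE)** gives $d=1$, $u=0$ and $R(A,B;A)=0$. Hence $f=0$ by (14).
- **(S₁)** gives $u=g=0$, by moving a constant into the target position. By (14) and (15), it then gives $f=R(A,B;A)=R(A,A;B)=g=0$.
- **(∗)** gives $R(A,B;Z)=R(A,B;C)$ for a fair bit $C$ independent of $AB$. Hence $f=d+g$.
- **(AD)**, applied to the systems $(A,o;A)$ and $(o,B;B)$, gives $f=2u$.

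**Step 4: the properties of $R$ lie in one row.**

*Case $f\ne0$.* Then **(IID)**, **(ID)**, **(TE)** and **(S₁)** fail. If **(SE)** fails, we are in row 4. If **(SE)** holds, then $u=0$, so **(AD)** fails. Lemma 3 excludes one of **(∗)** and **(DI)**, and we are in row 5 or row 6.

*Case $f=d=0$.* Then **(SE)**, **(LB)**, **(ID)** and **(TE)** fail, and we are in row 3.

*Case $f=0$ and $d\ne0$.* Then **(GP)**, **(TM)** and **(LB)** fail. If **(∗)** fails, we are in row 1. If **(∗)** holds, then $g=-d\ne0$. So **(SE)** and **(S₁)** fail, and we are in row 2.

**Step 5: every row is realised.** All six measures satisfy **(SR)**, **(S₀)** and **(EI)**. For each $n$, the first four are fixed linear combinations of $H(Y)$ and the terms $I(X_S;Y)$, where $X_S=(X_i)_{i\in S}$. They therefore satisfy **(TC)**, **(AD)**, **(CO)** and **(DI)**. In general, **(LB)** implies **(GP)**, and **(GP)** with **(TC)** implies **(TM)**. The remaining checks are as follows.

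*Row 1.* The coinformation is $\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}(-1)^{|S|+1}I(X_S;Y)$. It equals the alternating sum of the entropies of all non-empty subsets of its $n+1$ arguments, which gives **(S₁)**. If one argument is a function of another, the entropy terms containing the latter cancel in pairs, by inserting or deleting the former. This gives **(SE)** and **(TE)**. Substituting $Y=X_1X_2$ gives **(ID)**, and hence **(IID)**.

*Row 2.* **(∗)** is evident, and **(ID)** and **(IID)** follow by substitution. Adding the source $Y$ changes the value by $I(Y;Y)-H(Y)=0$, which is **(TE)**.

*Row 3.* The listed properties are immediate. For $n=1$, **(S₁)** is the symmetry of mutual information.

*Row 4.* **(∗)** is evident. **(LB)** holds because the average is at least $I^{\rm MMI}_\cap$.

*Row 5.* This measure has the form (6) with the continuous function $F=\min_iH(X_i)$, so **(TC)** and **(CO)** follow as in Propositions 1 and 3. **(∗)** is evident. A source that determines another has at least its entropy under every conditional distribution, which gives **(SE)**. If $Q$ is a function of each source, then $F=H(Q)+\min_iH(X_i\mid Q)$, also after conditioning on $Y=y$. Hence
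$$\begin{aligned}
R(\mathbf X;Y)-I(Q;Y)&=\min_iH(X_i\mid Q)-\sum_yp(y)\min_iH(X_i\mid Q,Y=y)\\
&\ge\min_iH(X_i\mid Q)-\min_iH(X_i\mid QY)\ \ge\ 0,
\end{aligned}$$
which is **(LB)**.

*Row 6.* This follows from Propositions 1–3.

No row is contained in another, so these are exactly the maximal sets. By Step 4, each of the six measures fails every property outside its row. ∎
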